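# What Label Marginals Can Guarantee for F-Measure Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilabel classifiers and segmentation networks usually return one probability per label. They are then scored by the F-measure, or Dice coefficient, whose expectation depends on the joint law of the labels. We determine the resulting worst-case regret over all numbers of labels and all forms of dependence. The best threshold on the marginals, chosen with full knowledge of the law, has worst-case regret exactly $1/2$. This value was left open by Waegeman et al. (2014), whose lower bound tends to $1/6$.

When only the marginals are known, the minimax regret of deterministic rules is exactly $2-\sqrt2$, and the fixed threshold $\sqrt2-1$ attains it. The minimax regret of randomized rules is exactly $1/2$, and a uniformly random threshold attains it.

Pairwise marginals lower the deterministic value to $1/2$, and no fixed higher order lowers it further. The randomized value tends to $1/4$ as the order grows. With $m$ labels, both barriers persist at every order $o(\sqrt m)$, and the least order that guarantees a small regret $\varepsilon$ is $\Theta(\sqrt{m\log(1/\varepsilon)})$.

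## 1 Introduction

In the BraTS brain-tumor benchmark, a predicted region is scored by its Dice overlap with a reference region [1]. A network such as U-Net returns one probability per pixel [2], and these probabilities are commonly thresholded to form the prediction. Even if every probability is correct, the prediction can be suboptimal, because the expected overlap also depends on which pixels are positive together. How much can be lost, and what is the best way to use the probabilities?

For independent labels, some optimal prediction consists of the most probable labels [3]. Dependence breaks this property. Dembczyński et al. [4] and Waegeman et al. [5] showed that the best threshold can have regret at least $1/6-2/(m+4)$ with $m$ labels, leaving the exact worst case open. They also showed that predicting optimally under an incorrect independence assumption can have regret tending to one.

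Two restrictions are involved. Section 2 restricts the *form* of the prediction to a thresholded set. Sections 3 and 4 allow any prediction and restrict the *information* used to choose it. Our results are as follows.

- **Thresholding.** The best threshold has worst-case regret $1/2$. A fixed threshold $\theta$ has worst-case regret $\max\{1-\theta,\,2\theta/(1+\theta)\}$.
- **Individual marginals.** The threshold $\sqrt2-1$ is minimax among all deterministic rules that see only the marginals. A uniformly random threshold is minimax among randomized rules.
- **Marginals of fixed order.** The deterministic minimax regret is $1/2$ at every order $k\ge2$. The randomized minimax regret converges to $1/4$.
- **Marginals of growing order.** The minimax regret is bounded above and below by polynomial approximation errors of the OR function. This determines the order needed for small regret.

Earlier methods optimize the expected score under independence [3, 6, 7], or use the joint law of each label and the total number of positives [4, 5]. Our upper bounds for orders one and two compare two predictions under a common law, through a function whose mean the marginals fix or bound. Lee, Zou and Kosorok [8] use direct comparisons of this kind for policy contrasts. We also use the convex-order extremality of comonotone sums [9] and the duality between polynomial approximation and bounded indistinguishability [10]. Appendix D discusses further related work.

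## 2 Thresholding and worst-case regret

Let $Y\subseteq[m]$ be the random set of positive labels, with law $P$. In a supervised problem, $P$ is the conditional law given the input. A prediction $h\subseteq[m]$ receives the score

$$
F(Y,h)=\frac{2|Y\cap h|}{|Y|+|h|},\qquad F(\emptyset,\emptyset)=1.
$$

Its *value* and *regret* are

$$
V_P(h)=\mathbb E_PF(Y,h),\qquad \operatorname{Reg}_P(h)=\max_gV_P(g)-V_P(h).
$$

Random predictions are drawn independently of $Y$, and their regret is averaged over the draw.

Write $p_i=P(i\in Y)$ and $T_\theta=\{i:p_i>\theta\}$. A *top set* is a set $h$ with $p_i\ge p_j$ whenever $i\in h$ and $j\notin h$. Top sets include the thresholded sets and allow arbitrary tie-breaking. Throughout, $\phi(x)=2x/(1+x)$ is the upper bound on the score of a prediction with precision $x$.

### 2.1 Fixed thresholds

The difference between two scores can be bounded using only the labels on which the predictions disagree.

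**Lemma 2.1 (Direct comparison).** *Let $h\ne g$, $a=|Y\cap(h\setminus g)|$, and $b=|Y\cap(g\setminus h)|$.*

*(i) If $|g|\ge|h|$, then $F(Y,g)-F(Y,h)\le\phi\big((b-a)_+/|g\setminus h|\big)$.*

*(ii) If $|g|\le|h|$, then $F(Y,g)-F(Y,h)\le1-a/|h\setminus g|$.*

Neither bound contains $|Y|$. For $h=T_\theta$, the marginals control the expectation of each bound under any dependence.

**Theorem 2.2 (Regret of a fixed threshold).** *For every $\theta\in(0,1)$,*

$$
\sup_{m,P}\operatorname{Reg}_P(T_\theta)=\max\{1-\theta,\ \phi(\theta)\}.
$$

In particular, the Hamming-loss minimizer $T_{1/2}$ has worst-case regret $2/3$. The value $1/2$ reported for this rule in [5] is too small under these definitions. For example, let $Y$ be a uniformly random pair from five labels. Then $T_{1/2}$ is empty and scores zero, while predicting all five labels scores $4/7$.

### 2.2 The best threshold

We now allow the threshold to depend on the entire law.

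**Theorem 2.3 (Regret of the best threshold).** *For every $m$ and $P$,*

$$
\int_0^1\operatorname{Reg}_P(T_\theta)\,d\theta\le\frac12. \tag{1}
$$

*Moreover,*

$$
\sup_{m,P}\ \min_{\theta\in[0,1]}\operatorname{Reg}_P(T_\theta)
=\sup_{m,P}\ \min_{h\text{ a top set}}\operatorname{Reg}_P(h)=\frac12 .
$$

In the lower-bound construction, the most probable labels occur only together with many unpredictable labels. Predicting them earns almost nothing, but a threshold must include them before it reaches the useful labels. Every top set then has value close to zero, while another prediction has value close to $1/2$.

## 3 Minimax prediction from individual marginals

Write $P\sim_kQ$ if $P(C\subseteq Y)=Q(C\subseteq Y)$ for every $C$ with $|C|\le k$. Equivalently, the two laws give the same expectation to every polynomial of degree at most $k$ in the label indicators. An *order-$k$ rule* maps each equivalence class to a prediction, or to a distribution over predictions if it is randomized.

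Let $D_k(m)$ and $R_k(m)$ be the minimax regrets of deterministic and randomized order-$k$ rules on $m$ labels, and set

$$
D_k=\sup_mD_k(m),\qquad R_k=\sup_mR_k(m).
$$

An order-one rule may use the whole vector $(p_1,\dots,p_m)$ and need not output a top set.

**Theorem 3.1 (Minimax regret from individual marginals).**

$$
D_1=2-\sqrt2,\qquad R_1=\frac12 .
$$

*The first value is attained by $T_{\sqrt2-1}$. The second is attained by $T_U$, with $U$ uniform on $[0,1]$.*

Thus no deterministic processing of the marginals improves the worst case of thresholding each label at approximately $0.414$. A random threshold has the same worst case as the best threshold chosen with knowledge of the joint law.

## 4 Higher-order marginals

### 4.1 Pairwise marginals and deterministic prediction

Given the pairwise marginals of $P$, the *optimistic rule* chooses

$$
(h,Q)\in\arg\max\{V_{Q'}(h'):h'\subseteq[m],\ Q'\sim_2P\}
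$$

and predicts $h$. The maximum exists by compactness. The analysis rests on the following inequality.

**Lemma 4.1 (Quadratic sandwich).** *For all $h,g\subseteq[m]$, there is a polynomial $W$ of degree at most two such that, for every $Y$,*

$$
F(Y,h)\le W(Y)\le1+2F(Y,h)-F(Y,g). \tag{2}
$$

For the optimistic pair $(h,Q)$ and any $g$, this gives

$$
V_P(g)\le V_Q(h)\le\mathbb E_QW=\mathbb E_PW\le1+2V_P(h)-V_P(g). \tag{3}
$$

The optimistic rule therefore has regret at most $1/2$.

**Theorem 4.2 (Saturation at order two).** *$D_k=1/2$ for every $k\ge2$. More generally, $D_k(m)\to1/2$ whenever $m\to\infty$ and $2\le k=o(\sqrt m)$.*

### 4.2 Randomized prediction

Randomization halves the limiting value.

**Theorem 4.3 (Randomized limit).** *For every $k\ge2$,*

$$
\frac14\le R_k\le\frac14+\frac{3}{\lfloor(k/2)^{1/6}\rfloor}.
$$

*Moreover, $R_k(m)\to1/4$ whenever $k\to\infty$ and $k=o(\sqrt m)$.*

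### 4.3 The order needed for small regret

Define

$$
\Delta(n,k)=\min_{\deg q\le k}\ \max_{N\subseteq[n]}\big|q(N)-\mathbf 1\{N=\emptyset\}\big|.
$$

This is the error of the best degree-$k$ approximation to OR on $n$ bits. For $2^{-n}\le\varepsilon\le1/3$, the least $k$ with $\Delta(n,k)\le\varepsilon$ is $\Theta(\sqrt{n\log(1/\varepsilon)})$, with universal constants [11, 12].

**Theorem 4.4 (Order required for regret $\varepsilon$).** *For $m\ge2$ and $1\le k\le m$,*

$$
\frac{\Delta(m-1,k)}{20}\le R_k(m)\le D_k(m)\le4\,\Delta(m,k-1).
$$

*Consequently, for $2^{-m}\le\varepsilon\le1/60$, the least order that guarantees regret at most $\varepsilon$ is $\Theta(\sqrt{m\log(1/\varepsilon)})$, with or without randomization.*

## 5 Consequences for related prediction problems

### 5.1 Weighted F-measures and the Jaccard index

For $\alpha,\beta\in(0,1]$, the Tversky index [13] is

$$
S(Y,h)=\frac{|Y\cap h|}{|Y\cap h|+\alpha|h\setminus Y|+\beta|Y\setminus h|},\qquad S(\emptyset,\emptyset)=1.
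$$

It equals $F$ when $\alpha=\beta=1/2$. The weighted F-measures have $\alpha+\beta=1$, and the Jaccard index has $\alpha=\beta=1$. Let $\phi_\alpha(x)=x/(\alpha+(1-\alpha)x)$. This function is increasing and concave, and $\phi_{1/2}=\phi$.

**Theorem 5.1 (Exact values for Tversky indices).** *With $S$ in place of $F$, the following hold.*

*(i) For $\theta\in(0,1)$, the worst-case regret of $T_\theta$ is $\max\{1-\theta,\phi_\alpha(\theta)\}$.*

*(ii) $D_1=1/(1+\sqrt\alpha)$, attained at $\theta=\sqrt\alpha/(1+\sqrt\alpha)$.*

*(iii) The worst-case regret of the best top set is*

$$
\tau_\alpha=\max_{0\le x\le1}\frac{\phi_\alpha(x)}{1+x}
=\begin{cases}\big(1+2\sqrt{\alpha(1-\alpha)}\big)^{-1},&\alpha\le1/2,\\[2pt] 1/2,&\alpha\ge1/2.\end{cases}
$$

*(iv) For the Jaccard index, $D_k=1/2$ for every $k\ge1$.*

For the Jaccard index, the usual threshold $1/2$ is therefore minimax among deterministic rules of any fixed order.

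### 5.2 Estimated marginals and partial annotation

Suppose estimates satisfy $\max_i|\hat p_i-p_i|\le\varepsilon$ and are thresholded at $\theta=\sqrt2-1$. Selected labels have $p_i\ge\theta-\varepsilon$, and the others have $p_i\le\theta+\varepsilon$. Since $\phi$ is concave and $\phi'(\theta)=1$, Lemma 2.1 bounds the regret by $2-\sqrt2+\varepsilon$.

Suppose instead that a learner may inspect at most $k$ labels of each independent training example, possibly adaptively. The law of its observations depends only on the $\sim_k$ class of $P$. The learner is thus a randomized order-$k$ rule, and its worst-case expected regret is at least $R_k(m)$ at every sample size.

## 6 Discussion

Restricting the form of a prediction and restricting its information have different costs. Thresholding alone costs $1/2$ in the worst case. Choosing deterministically from the individual marginals costs $2-\sqrt2$. Either a random threshold or knowledge of the pairwise marginals removes the difference.

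The remaining regret comes from the denominator of the score. Low-order marginals cannot reveal whether a predictable set occurs alone or among many scattered positives. The exact method of [4] avoids this problem by recording each label jointly with the total count $|Y|$. Theorem 4.4 shows that replacing this global statistic by local interactions requires order at least proportional to $\sqrt m$.

## References

[1] B. H. Menze et al. The multimodal brain tumor image segmentation benchmark (BRATS). *IEEE Transactions on Medical Imaging*, 2015.

[2] O. Ronneberger, P. Fischer, and T. Brox. U-Net: Convolutional networks for biomedical image segmentation. *MICCAI*, 2015.

[3] D. D. Lewis. Evaluating and optimizing autonomous text classification systems. *SIGIR*, 1995.

[4] K. Dembczyński, W. Waegeman, W. Cheng, and E. Hüllermeier. An exact algorithm for F-measure maximization. *NeurIPS*, 2011.

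[5] W. Waegeman, K. Dembczyński, A. Jachnik, W. Cheng, and E. Hüllermeier. On the Bayes-optimality of F-measure maximizers. *JMLR*, 2014. arXiv:1310.4849.

[6] N. Ye, K. M. A. Chai, W. S. Lee, and H. L. Chieu. Optimizing F-measures: A tale of two approaches. *ICML*, 2012.

[7] B. Dai and C. Li. RankSEG: A consistent ranking-based framework for segmentation. *JMLR*, 2023.

[8] K. Lee, Y. Zou, and M. R. Kosorok. What a data release must preserve for off-policy evaluation. arXiv preprint, 2026.

[9] I. Meilijson and A. Nádas. Convex majorization with an application to the length of critical paths. *Journal of Applied Probability*, 1979.

[10] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

[11] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.

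[12] R. de Wolf. A note on quantum algorithms and the minimal degree of ε-error polynomials for symmetric functions. *Quantum Information and Computation*, 2008.

[13] A. Tversky. Features of similarity. *Psychological Review*, 1977.

[14] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.

[15] J. C. Gower and P. Legendre. Metric and Euclidean properties of dissimilarity coefficients. *Journal of Classification*, 1986.

[16] Z. C. Lipton, C. Elkan, and B. Naryanaswamy. Optimal thresholding of classifiers to maximize F1 measure. *ECML PKDD*, 2014.

[17] A. Mazzetto, C. Menghini, A. Yuan, E. Upfal, and S. H. Bach. Tight lower bounds on worst-case guarantees for zero-shot learning with attributes. *NeurIPS*, 2022. arXiv:2205.13068.

[18] N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.

[19] F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, and A. Tomkins. Tight bounds for learning RUMs from small slates. *NeurIPS*, 2024.

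## Appendix A. Upper bounds for thresholds

This appendix proves Lemma 2.1 and the upper bounds in Theorems 2.2, 2.3, 3.1 and 5.1.

### A.1 Direct comparison

**Proof of Lemma 2.1.** We prove the lemma for $S$, with $\phi_\alpha$ in place of $\phi$. If $Y=\emptyset$, then $S(Y,g)=0$ in part (i), and the right side of part (ii) is one. Assume therefore that $Y\ne\emptyset$. Set

$$
c=|Y\cap h\cap g|,\qquad\gamma=(\alpha+\beta-1)_+\le\beta.
$$

*Part (i).* Let $n=|g\setminus h|$, $d=b-a$, and $I=c+a$. If $d\le0$, then $h$ has at least as many true positives as $g$ and no more errors of either kind, so $S(Y,h)\ge S(Y,g)$.

Suppose $d>0$, and let $K$ be the denominator of $S(Y,g)$. Then

$$
K\ge c+b+\alpha(n-b)+\beta a=I+d+\alpha(n-d)-(\alpha-\beta)a.
$$

Since $I\ge a$ and $1-\gamma\ge(\alpha-\beta)_+$, it follows that $K-\gamma I\ge d+\alpha(n-d)$. The denominator of $S(Y,h)$ is

$$
K+\alpha(|h|-|g|)+(\alpha+\beta-1)d\le K+\gamma d.
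$$

Hence

$$
S(Y,g)-S(Y,h)\le\frac{I+d}{K}-\frac{I}{K+\gamma d}
\le\frac dK\Big(1+\frac{\gamma I}{K}\Big)
\le\frac{d}{K-\gamma I}\le\phi_\alpha(d/n).
$$

*Part (ii).* Now let $n=|h\setminus g|\ge b$ and $d=n-a$. Set

$$
M=\alpha|(h\cap g)\setminus Y|+\beta|Y\setminus g|\ge\gamma a,\qquad K=c+n+M.
$$

Then $S(Y,g)\le(c+b)/(c+b+M)\le(c+n)/K$. Since $|Y\setminus h|\le|Y\setminus g|+d$, the denominator of $S(Y,h)$ is at most $K+\gamma d$. Therefore

$$
S(Y,g)-S(Y,h)\le\frac{c+n}{K}-\frac{c+n-d}{K+\gamma d}
\le\frac{(1+\gamma)d}{K+\gamma d}\le\frac dn.
$$

The last step uses $K+\gamma d\ge n+\gamma a+\gamma d=(1+\gamma)n$. ∎

### A.2 Fixed thresholds and top sets

Take $h=T_\theta$ and $g\ne h$. If $|g|\ge|h|$, then $\mathbb Eb\le\theta|g\setminus h|$. Part (i) and Jensen's inequality give $V_P(g)-V_P(h)\le\phi_\alpha(\theta)$. If $|g|\le|h|$, then $\mathbb Ea\ge\theta|h\setminus g|$, and part (ii) gives the bound $1-\theta$. At $\theta=\sqrt\alpha/(1+\sqrt\alpha)$, both bounds equal $1/(1+\sqrt\alpha)$. For $\alpha=1/2$, this threshold is $\sqrt2-1$ and the bound is $2-\sqrt2$.

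Next let $g$ be optimal, and let $h$ be a top set of the same size. If $h\ne g$, the variable $\delta=(b-a)/|g\setminus h|$ lies in $[-1,1]$ and has nonpositive mean. Part (i) gives

$$
\operatorname{Reg}_P(h)\le\mathbb E\phi_\alpha(\delta_+)\le\tau_\alpha\,\mathbb E(1+\delta)\le\tau_\alpha.
$$

The formula for $\tau_\alpha$ follows by minimizing $(1+x)/\phi_\alpha(x)=1+\alpha/x+(1-\alpha)x$ over $(0,1]$. ∎

### A.3 The uniformly random threshold

**Proof of (1).** Let $Z=T_U$ be independent of $Y$, so that $\Pr(i\in Z)=p_i$. Fix a competitor $g$. If $g=\emptyset$, then with $p_*=\max_ip_i$,

$$
V_P(g)-\mathbb EV_P(Z)\le P(Y=\emptyset)\Pr(Z\ne\emptyset)\le(1-p_*)p_*\le\frac14.
$$

Assume now that $t=|g|>0$, and define

$$
w(C)=\frac{t}{t+|C\setminus g|},\qquad\omega=\mathbb Ew(Z),\qquad c_i=1-\mathbb E\big[w(Z)\mathbf 1\{i\in Z\}\big].
$$

We first recall the convex-order argument of [9], which gives

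$$
\mathbb Ew(Y)\le\omega. \tag{4}
$$

Sort the labels outside $g$ by decreasing marginal, and let $G_j$ contain the first $j$ of them. For every set $C$,

$$
(|C\setminus g|-j)_+\le|C\setminus(g\cup G_j)|.
$$

Equality holds for $C=Z$, because $Z\setminus g$ is a prefix of this order. The right side has the same expectation for $Y$ and $Z$. Thus $\mathbb E(|Y\setminus g|-j)_+\le\mathbb E(|Z\setminus g|-j)_+$, with equality at $j=0$. A convex function on $\{0,\dots,m-t\}$ is an affine function plus a nonnegative combination of these hinges. This proves (4).

Since $|Z|\le t/w(Z)$ and $w(Z)\le1$,

$$
F(Y,Z)\ge\frac{2w(Z)\,|Y\cap Z\cap g|}{|Y|+t}.
$$

Averaging over $Z$ gives

$$
F(Y,g)-\mathbb E_ZF(Y,Z)
\le\frac{2\sum_{i\in Y\cap g}c_i}{|Y\cap g|+t/w(Y)}
\le\Big(\frac{w(Y)}{t}\sum_{i\in Y\cap g}c_i^2\Big)^{1/2}.
$$

The second step applies Cauchy–Schwarz to the numerator and the arithmetic–geometric mean inequality to the denominator. Taking expectations and using Cauchy–Schwarz and (4),

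$$
V_P(g)-\mathbb EV_P(Z)\le\Big(\frac1t\sum_{i\in g}\omega p_ic_i^2\Big)^{1/2}. \tag{5}
$$

Let $\sigma_i=\omega+p_i$. The inequality $uv\ge u+v-1$ on $[0,1]^2$ gives $0\le c_i\le\min\{1,2-\sigma_i\}$. Hence

$$
\sqrt{\omega p_i}\,c_i\le\frac{\sigma_i}{2}\min\{1,2-\sigma_i\}\le\frac12 .
$$

Substitution in (5) proves (1). ∎

## Appendix B. Lower bounds from separated scales

This appendix proves the lower bounds in Theorems 2.2, 2.3, 3.1, 4.2, 4.3 and 5.1. We work with the general score $S$. Every law constructed here has $Y\ne\emptyset$ almost surely, so these bounds do not depend on the convention for two empty sets.

### B.1 Layered laws

Fix an integer $J\ge1$, a rational $\eta\in(0,1)$, and an integer $L>2/\eta$. Take disjoint blocks $B_0,\dots,B_J$ with $|B_j|=L^j$. All other labels form the *background*. Let $N$ be the background part of $Y$.

An outcome is *masked* if $|N|\ge\eta L^{J+1}$. It is *clean at level $j$* if $N=\emptyset$ and $\eta L^j\le|Y|\le2L^j$. A law is *layered* if each background marginal is at most $\eta$ and each outcome is masked or clean at some level in $\{0,\dots,J\}$.

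The *level* $j(h)$ of a prediction is the least $j\in\{0,\dots,J-1\}$ with $|h|\le L^{j+1/2}$, or $J$ if there is no such $j$.

**Lemma B.1 (A prediction scores at one level).** *For every layered law and every $h$,*

$$
\mathbb E\big[S(Y,h)\,\mathbf 1\{Y\text{ is not clean at level }j(h)\}\big]
\le\zeta:=\frac\eta\alpha+\frac{2}{\alpha\beta\eta\sqrt L}.
$$

**Proof.** The empty prediction scores zero, so assume $h\ne\emptyset$. The denominator of $S$ is at least $\max\{\alpha|h|,\beta|Y|\}$. The blocks contain at most $2L^J$ labels in total. On a masked outcome, therefore,

$$
S(Y,h)\le\frac{2}{\beta\eta L}+\frac{|N\cap h|}{\alpha|h|},
$$

and the last term has expectation at most $\eta/\alpha$. On a clean outcome of level below $j(h)$, we have $S\le|Y|/(\alpha|h|)\le2/(\alpha\sqrt L)$. On a clean outcome of level above $j(h)$, we have $S\le|h|/(\beta|Y|)\le1/(\beta\eta\sqrt L)$. ∎

In each construction below, we let $L\to\infty$ through values that make all stated set sizes integers, and then let $\eta\to0$. This sends $\zeta$ to zero.

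### B.2 Thresholds and individual marginals

In this subsection the background has $L^{J+1}$ labels, and $N^\circ$ is a uniformly random subset of it of size $\eta L^{J+1}$.

**The best top set.** Take $J=2$, a rational $x\in(0,1]$, and $0<q<1/(1+x)$, with $\eta<x$. With probability $q$, let $Y$ be a uniform subset of $B_1$ of size $xL$. Otherwise let $Y=B_2\cup N^\circ$. This law is layered, and all its clean outcomes have level one.

Labels in $B_2$ have marginal $1-q$, which exceeds the marginal $qx$ in $B_1$. A top set of level one is smaller than $B_2$. It therefore misses $B_1$ and scores zero on clean outcomes. By Lemma B.1, every top set has value at most $\zeta$, while $V_P(B_1)=q\phi_\alpha(x)$. Letting $q\uparrow1/(1+x)$ and optimizing over $x$ gives the lower bound $\tau_\alpha$. This completes Theorems 2.3 and 5.1(iii).

**Deterministic rules.** Take $J=1$ and a rational $x\in(0,1)$, with $\eta<x$. Define two layered laws.

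- Under $P_0$, let $Y=B_0$ with probability $1-x$, and $Y=B_0\cup B_1\cup N^\circ$ otherwise.
- Under $P_1$, take $B_0$ together with a uniform subset of $B_1$ of size $xL$. Independently, add the whole background with probability $\eta x$.

Both laws have marginals $1$, $x$ and $\eta x$ on $B_0$, $B_1$ and the background. Their optimal values satisfy

$$
V_{P_0}(B_0)\ge1-x,\qquad V_{P_1}(B_0\cup B_1)\ge(1-\eta)\phi_\alpha(x).
$$

A deterministic order-one rule makes the same prediction $h$ under both laws. All clean outcomes of $P_j$ have level $j$, so $h$ has value at most $\zeta$ under $P_{1-j(h)}$. Hence $D_1\ge\min\{1-x,\phi_\alpha(x)\}$. Letting $x\to\sqrt\alpha/(1+\sqrt\alpha)$ gives the value of $D_1$.

For a fixed threshold $\theta$, take also $\eta<\theta$. If $x>\theta$, then $T_\theta=B_0\cup B_1$ has regret at least $1-x-\zeta$ under $P_0$. If $x<\theta$, then $T_\theta=B_0$ has regret at least $(1-\eta)\phi_\alpha(x)-\zeta$ under $P_1$. Letting $x\to\theta$ from each side completes Theorems 2.2 and 5.1(i).

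**Randomized rules.** For $j\in\{1,\dots,J\}$, let $P_j$ choose between

$$
Y=B_j\qquad\text{and}\qquad Y=N^\circ\cup\bigcup_{1\le l\le J,\ l\ne j}B_l
$$

with equal probability. These laws are layered and have the same marginals. For any randomized order-one rule, some $j\in\{1,\dots,J\}$ is the level of its prediction with probability at most $1/J$. Under $P_j$, the rule has value at most $1/(2J)+\zeta$, while $B_j$ has value $1/2$. Letting $J\to\infty$ gives $R_1\ge1/2$ and completes Theorem 3.1. ∎

### B.3 Orders below $\sqrt m$

We use two standard facts about $\Delta$. First, if $\Delta(n,k)>0$, linear programming duality gives a signed measure of total variation norm one that annihilates polynomials of degree at most $k$ and has mass $\Delta(n,k)$ at $\emptyset$. Doubling its positive and negative parts, as in [10], gives probability laws on subsets of $[n]$ with

$$
\nu_0\sim_k\nu_1,\qquad\nu_0(\emptyset)=2\Delta(n,k),\qquad\nu_1(\emptyset)=0. \tag{6}
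$$

Second, the argument of [14] gives

$$
2\Delta(n,k)\ge1-6k^2/n\qquad\text{if }k^2\le n/2. \tag{7}
$$

To see this, symmetrize a best approximant to a univariate polynomial $q$. Since $\Delta\le1/2$, we have $|q|\le3/2$ on $\{0,\dots,n\}$. Let $M=\max_{[0,n]}|q'|$. Then $M\ge q(0)-q(1)\ge1-2\Delta(n,k)$, and $|q|\le(3+M)/2$ on $[0,n]$. Markov's polynomial inequality gives $M\le k^2(3+M)/n$, which implies (7).

Now let $m\to\infty$ with $1\le k=o(\sqrt m)$, holding $L$ and $\eta$ fixed. Take $J=1$, and divide the background into $n=\lfloor(m-L-1)/L^2\rfloor$ groups of $L^2$ labels. Leftover labels are never positive. By (7), $2\Delta(n,k)\ge1-\eta$ for large $m$.

Let $N_j$ be the union of a set of groups drawn from $\nu_j$. For $j\in\{0,1\}$, let $P_j$ choose between

$$
Y=B_j\cup N_0\qquad\text{and}\qquad Y=B_{1-j}\cup N_1
$$

with equal probability. Any $k$ labels meet at most $k$ groups, so $P_0\sim_kP_1$. The sets $N_0$ and $N_1$ have equal marginals, and $N_0$ is empty with probability at least $1-\eta$. Both laws are therefore layered.

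All clean outcomes of $P_j$ have level $j$. They have total probability at most $1/2$, and $V_{P_j}(B_j)\ge(1-\eta)/2$. By Lemma B.1, a deterministic order-$k$ rule has value at most $\zeta$ under one of the two laws. A randomized rule has value at most $1/4+\zeta$ under one of them. Thus

$$
\liminf D_k(m)\ge\frac12,\qquad\liminf R_k(m)\ge\frac14.
$$

These are the lower bounds in Theorems 4.2 and 4.3. Together with Theorem 5.1(ii), the first also proves Theorem 5.1(iv). ∎

## Appendix C. Prediction from higher-order marginals

### C.1 The quadratic sandwich

**Proof of Lemma 4.1.** Write $F_h=F(Y,h)$, $F_g=F(Y,g)$, $s=|h|$, and $t=|g|$. We repeatedly use $\phi(x)\le2x-x^2$ on $[0,1]$.

*Case $s=0$.* If $t=0$, take $W=1$. Otherwise let $u=|Y\cap g|/t$ and take $W=(1-u)^2$. Then $F_h=\mathbf 1\{Y=\emptyset\}\le W$ and $F_g\le\phi(u)\le1-W$.

*Case $s>0$ and $t\le s$.* Let $x=|Y\cap h|/s$ and take $W=2x-x^2\ge F_h$. If $|Y|\le s$, then $F_h\ge x$, so $F_g-2F_h\le1-2x$. If $|Y|>s$, then $F_g\le2s/(|Y|+s)$, so

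$$
F_g-2F_h\le\frac{2s}{|Y|+s}(1-2x)\le(1-2x)_+.
$$

In both subcases, $F_g-2F_h\le(1-x)^2=1-W$.

*Case $0<s<t$.* Set

$$
r=\frac st,\qquad\lambda=\frac{1-r}{1+r},\qquad\mu=1-\lambda=\frac{2r}{1+r},
$$

$$
x=\frac{|Y\cap h|}{s},\qquad u=\frac{|Y\cap(g\setminus h)|}{t},\qquad v=\frac{|Y\cap g|}{t},\qquad y=\frac{|Y|}{t}.
$$

Then $F_h=2rx/(y+r)$, $F_g=2v/(y+1)$, and $v\le u+rx\le y$. Take

$$
W=\mu(2x-x^2)+\lambda(1-u)^2\le1.
$$

For the lower inequality in (2), note that $\lambda(2-u)(2r+u)\le\lambda(1+r)^2\le1$. Hence

$$
\frac{2r}{2r+u}\le1-\lambda u(2-u)=\mu+\lambda(1-u)^2.
$$

It follows that

$$
F_h\le\frac{2rx}{r+rx+u}\le\phi(x)\,\frac{2r}{2r+u}\le W.
$$

For the upper inequality, use $0\le1-u\le1-v+rx$ to obtain

$$
W\le\overline W(v):=\mu(2x-x^2)+\lambda(1-v+rx)^2.
$$

Suppose first that $y\le1$. Then $F_h\ge\mu x$ and $F_g\le1-(1-v)^2$, so

$$
F_g+W-1-2F_h\le\lambda(1-v+rx)^2-(1-v)^2-\mu x^2.
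$$

Cauchy–Schwarz gives $(1-v+rx)^2\le(1+r^2/\mu)\{(1-v)^2+\mu x^2\}$. Also $\lambda(1+r^2/\mu)\le\lambda(1+r)\le1$. The right side of the last display is therefore nonpositive.

Suppose next that $y>1$. If $v\le2rx$, then $F_g\le2F_h$, and $W\le1$ suffices. Otherwise $v\in[2rx,1]$. For fixed $x$ and $y$, the function

$$
v\longmapsto\frac{2v}{y+1}+\overline W(v)-1-2F_h
$$

is convex, so it is enough to check that it is nonpositive at the two endpoints. At $v=2rx$, we have $2v/(y+1)\le2F_h$ and $\overline W(v)\le1$. At $v=1$, set $d=(y-1)/(y+r)$, so that $F_h=\mu x(1-d)$. The function then equals

$$
2\mu dx-(\mu-\lambda r^2)x^2-\frac{y-1}{y+1}.
$$

Since $r^2\le\mu$, we have $\mu-\lambda r^2\ge\mu^2$. The first two terms are thus at most $2\mu dx-\mu^2x^2\le d^2$. Finally, $d^2\le(y-1)/(y+1)$ because $y^2-1\le(y+r)^2$. ∎

Equation (3) and Appendix B.3 now prove Theorem 4.2.

### C.2 The randomized limit

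**Proof of the upper bound in Theorem 4.3.** Let $L=\lfloor(k/2)^{1/6}\rfloor$, $J=L^2$, and $M=L^6$, so that $JL+M\le k$. Fix a $\sim_k$ class $\mathcal C$. We first construct one random prediction that competes with any $J$ given pairs $(P_l,g_l)$, where $P_l\in\mathcal C$. We then extend the guarantee to all pairs.

**Thinning.** List the nonempty $g_l$ first, in nonincreasing order of size. For each of them, define

$$
G_j=\bigcup_{l\ge j}g_l,\qquad x_j=\frac{|Y\cap g_j|}{|g_j|}.
$$

Then $|G_j|\le J|g_j|$. Independently draw $L$ uniform labels, with replacement, from each nonempty $g_j$. Let $j^*$ be the first index for which a drawn label lies in $Y$, and set $\widehat Y=Y\cap G_{j^*}$. If there is no such index, set $\widehat Y=\emptyset$. The probability

$$
\pi_j(Y)=\Pr(j^*=j\mid Y)=\{1-(1-x_j)^L\}\prod_{l<j}(1-x_l)^L
$$

is a polynomial of degree at most $JL$, and $\pi_j(Y)\le Lx_j$.

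For a fixed set $C$, let $f_C(Y)=\mathbb E[F(C,\widehat Y)\mid Y]$. We claim that

$$
|\mathbb E_Pf_C-\mathbb E_Qf_C|\le1/L\qquad\text{for all }P,Q\in\mathcal C. \tag{8}
$$

If $C=\emptyset$, then $f_C=\prod_j(1-x_j)^L$ has degree at most $k$, and the difference is zero. Otherwise $f_C=\sum_j\pi_jF(C,Y\cap G_j)$. Set

$$
\rho_j=\frac{|G_j\setminus Y|}{|C|+|G_j|}\le1-\frac{x_j}{J}.
$$

The function

$$
F(C,Y\cap G_j)(1-\rho_j^M)=\frac{2|C\cap Y\cap G_j|}{|C|+|G_j|}\sum_{i=0}^{M-1}\rho_j^i
$$

has degree at most $M$. Thus $f_C$ is a polynomial of degree at most $k$ plus a nonnegative remainder bounded by

$$
\sum_jLx_je^{-Mx_j/J}\le J^2L/M=1/L.
$$

This proves (8).

**Regret on the given pairs.** The Dice coefficient is a positive semidefinite kernel [15], and we use an explicit representation of it. In $L^2([m]\times(0,\infty))\oplus\mathbb R$, define

$$
\Psi_{C,Y}(i,z)=\sqrt2\,\mathbf 1\{i\in C\}\,e^{-z|Y|}\qquad(C\subseteq Y,\ Y\ne\emptyset),
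$$

and let $\Psi_{\emptyset,\emptyset}$ be the unit vector of the second summand. The vectors $\Psi_h:=\Psi_{h,h}$ have norm one and satisfy $\langle\Psi_Y,\Psi_h\rangle=F(Y,h)$.

Fix $l$. Let $Y,Y'$ be independent draws from $P_l$, thinned independently, and set $\psi=\mathbb E\Psi_{\widehat Y,Y}$. For nonempty $Y$ and $Y'$,

$$
\langle\Psi_{\widehat Y,Y},\Psi_{\widehat Y',Y'}\rangle=\frac{2|\widehat Y\cap\widehat Y'|}{|Y|+|Y'|}\le F(Y,\widehat Y').
$$

The inner product is also at most $F(Y,\widehat Y')$ when either set is empty. Hence $\mathbb EF(Y,\widehat Y')\ge\|\psi\|^2$.

If $g_l=\emptyset$ or $j^*\le l$, then $\langle\Psi_{\widehat Y,Y},\Psi_{g_l}\rangle=F(Y,g_l)$. For nonempty $g_l$, the remaining event has conditional probability at most $(1-x_l)^L$. On that event the shortfall is at most $F(Y,g_l)\le2x_l$. Since $2xe^{-Lx}\le1/L$,

$$
V_{P_l}(g_l)\le\|\psi\|+1/L.
$$

Now predict a thinned draw from $P_1$. This prediction does not depend on $l$. By (8), its value under $P_l$ is at least $\|\psi\|^2-1/L$. Its shortfall against $g_l$ is therefore at most

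$$
\|\psi\|-\|\psi\|^2+\frac2L\le\frac14+\frac2L. \tag{9}
$$

**Extension to all pairs.** The class $\mathcal C$ is a polytope, so an adversary may be restricted to its finitely many vertices and to finitely many competitors. Write $\overline\Psi_P=\mathbb E_P\Psi_Y$. By the minimax theorem, there is a prior on pairs $(P,g)$ for which the randomized minimax regret on $\mathcal C$ equals

$$
\mathbb EV_P(g)-\max_h\langle\mathbb E\overline\Psi_P,\Psi_h\rangle. \tag{10}
$$

We apply Maurey's sampling argument. Draw $J$ independent pairs from this prior, and let $\Xi=J^{-1}\sum_l\overline\Psi_{P_l}$. Since $\|\overline\Psi_P\|\le1$,

$$
\mathbb E\|\Xi-\mathbb E\overline\Psi_P\|\le J^{-1/2}=1/L.
$$

For every realization of the sample, (9) gives

$$
\frac1J\sum_lV_{P_l}(g_l)\le\max_h\langle\Xi,\Psi_h\rangle+\frac14+\frac2L.
$$

Taking expectations bounds (10) by $1/4+3/L$. ∎

### C.3 Growing order

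**Proof of Theorem 4.4.** *Upper bound.* Let $q$ attain $\Delta(m,k-1)$. It approximates $F(Y,\emptyset)$ directly. For $|h|=t>0$,

$$
F(Y,h)=\frac{2|Y\cap h|}{t}\int_0^1t\rho^{t-1}\Pr(Y\cap C_\rho=\emptyset)\,d\rho,
$$

where $C_\rho$ includes each label independently with probability $1-\rho$. Replace $\mathbf 1\{Y\cap C_\rho=\emptyset\}$ by $q(Y\cap C_\rho)$. The result is a polynomial of degree at most $k$ that approximates $F(\cdot,h)$ within $2\Delta(m,k-1)$. The prediction maximizing the expectation of its approximant defines an order-$k$ rule with regret at most $4\Delta(m,k-1)$.

*Lower bound.* Assume $\Delta=\Delta(m-1,k)>0$, and take $\nu_0,\nu_1$ from (6) on the first $m-1$ labels. Let $b=(9+\Delta)/20$ and

$$
P_j=\tfrac1{10}\nu_j+b\,\delta_{\{m\}}+\big(\tfrac9{10}-b\big)\delta_\emptyset,\qquad j\in\{0,1\},
$$

where $\delta_C$ is the point mass at $C$. Then $P_0\sim_kP_1$. The empty prediction has value $b+\Delta/10$ under $P_0$ and $b-\Delta/10$ under $P_1$. The prediction $\{m\}$ has value $b$ under both laws. Every other prediction has value at most $2b/3+1/10\le b$.

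Averaged over the two laws, every prediction thus has value at most $b$, while the optimal value is at least $b+\Delta/20$. Hence $R_k(m)\ge\Delta/20$.

The final statement follows by applying the degree bound of [11, 12] at errors $20\varepsilon$ and $\varepsilon/4$. If $\varepsilon/4<2^{-m}$, order $m$ gives zero regret and is of the required size. ∎

## Appendix D. Positioning and scope

### D.1 Related formulations

**Population F-measure.** If the score is defined as a ratio of expectations, it depends only on the marginals, and thresholding at half the optimal score is optimal [16]. We study the expectation of the ratio, which is the target when scores are computed per example and then averaged. Ye et al. [6] compare the two formulations.

**Decisions from marginal information.** Mazzetto et al. [17] bound the worst-case classification error compatible with known class–attribute marginals. Our criterion is regret against the best prediction for the unknown joint law.

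**Approximate inclusion–exclusion.** The $\sqrt m$ transition for recovering the probability of a union from small intersections is due to Linial and Nisan [18]. Chierichetti et al. [19] obtain a related transition for random utility models. Theorem 4.4 transfers the known approximation bounds for OR to F-measure regret and makes no new claim about those bounds.

### D.2 Scope

The exact constants are suprema over the number of labels. We do not determine their values at each finite $m$. For randomized rules of order $k\ge2$, we determine the limit in $k$ but not each $R_k$. The threshold rules run in linear time. The rules behind Theorems 4.2–4.4 are information-theoretic, and we do not claim efficient implementations.
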